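# Profile Maximum Likelihood via Missing Masses

Claude

*Autonomous unpublished manuscript*

## Abstract

Profile maximum likelihood (PML) is the leading instance of the compressed maximum likelihood method of Hao & Orlitsky (2021). They proved that, from $n$ observations of any discrete distribution, PML learns the probability multiset to error $\mathcal O(1/\sqrt w)$ in the relative earth-mover distance truncated at $w/(n\log n)$. We give a short, elementary proof whose only external tool is McDiarmid's inequality. It also yields higher confidence and a wider range of $w$, and it covers approximate maximizers.

## 1. Introduction

Many attributes of a discrete distribution, such as its entropy and support size, depend only on its multiset of probabilities. The matching summary of a sample is its *profile*, the multiset of its symbols' multiplicities. For example, the sample *abaca* has profile $\{3,1,1\}$. The *PML estimator* (Orlitsky et al., 2004) selects a distribution under which the observed profile is most probable.

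Hao & Orlitsky (2021) placed PML in a general framework, *compressed maximum likelihood (CML)*. Their framework theorem (Theorem 1 there) already has a proof of a few lines. Section 2.1 gives that argument in condensed form, and we claim no new idea for it. The result we simplify is their multiset theorem (Theorem 4 there), whose proof contains what they identify as their major technical contribution. We do not revisit their applications to structured distributions and symmetric functionals.

### 1.1. Statistical Guarantees of PML

For $\tau\in(0,1]$, the *$\tau$-truncated relative earth-mover distance* is

$$R_\tau(p,q):=\inf\ \mathbb E\left|\log\frac{p(X)\vee\tau}{q(Y)\vee\tau}\right|,$$

where the infimum is over couplings of $X\sim p$ and $Y\sim q$.

Valiant & Valiant (2015) achieved error $\mathcal O(1/\sqrt w)$ at $\tau=w/(n\log n)$, for $w\in[1,\log n]$, by linear programming. Hao & Orlitsky (2019) matched this with a hybrid of truncated PML and the empirical distribution. Hao & Orlitsky (2021) then proved it for PML itself, with probability $1-4\exp(-\Omega(n^{1/3}))$.

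That proof, the only earlier one we know for PML, has three parts.

1. For small probabilities, it builds and analyzes a linear program, using Poisson approximation and the Chebyshev earth-moving scheme of Valiant & Valiant (2015). It passes to PML through the chaining theorem of Han & Shiragur (2021).
2. For large probabilities, it analyzes the empirical histogram and passes to PML through the Hardy–Ramanujan bound.
3. It joins the two transport plans across a buffer interval.

### 1.2. Missing Masses

We replace all three parts with one family of statistics. The expected *missing mass* after $j$ observations is

$$M_j(p):=\sum_x p(x)(1-p(x))^j=\mathbb E_{X\sim p}(1-p(X))^j.$$

For $j<n$, counting singletons in subsamples estimates $M_j$ with very high confidence, so PML must nearly reproduce all these values. They are the moments of $1-p(X)$, so they control the distribution function of $p(X)$. To evaluate that function at $t$, we approximate the step $y\mapsto\mathbb 1_{y\le t}$ by a polynomial in $(1-y)^k$, taking $k$ as near to $1/(4t)$ as the sample size allows. The same construction serves small and large probabilities.

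The ingredients have precedents. Zhang & Zhou (2010) and Zhang & Grabchak (2014) showed that the full sequence $(M_j)$ determines the multiset, and they studied the unbiased estimator used below, which extends that of Good (1953). Approximating a step by polynomials in a rescaled exponential is Karamata's Tauberian method, made quantitative by Freud and Korevaar (see Korevaar, 2004). The kernel is that of Jackson (1912). Kong & Valiant (2017) used Jackson's theorem to pass from moments to Wasserstein distance, and trigonometric kernels of logarithmic degree also underlie the scheme of Valiant & Valiant (2015). Pairing bounded differences with a count of profiles follows Acharya et al. (2017). Our contribution is the stability bound in Theorem 3 and the resulting proof.

## 2. Main Results

### 2.1. Learning from Compressed Samples

Let $\mathcal P$ be a class of distributions for an observation $Z$, and let $f$ map $\mathcal P$ to a space with pseudo-metric $d$. A possibly randomized *compressor* $\varphi$ turns $Z$ into a *pattern*. Write $p(\phi):=\Pr_{Z\sim p}(\varphi(Z)=\phi)$.

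**Typicality** The compressor is *$(m,\gamma)$-typical* if each $p\in\mathcal P$ gives probability at least $1-\gamma$ to some set of at most $m$ patterns.

**Learnability** It *enables $(\varepsilon,\delta)$-learning* if some map $\mathcal A$ satisfies $\Pr_{Z\sim p}\big(d(f(p),\mathcal A(\varphi(Z)))>\varepsilon\big)\le\delta$ for all $p\in\mathcal P$.

**Theorem 1** (Hao & Orlitsky, 2021, Theorem 1 and Corollary 1, after Acharya et al., 2017). *Suppose both conditions hold, and let $p\in\mathcal P$, $Z\sim p$, $\phi:=\varphi(Z)$, and $\beta\in(0,1]$. With probability at least $1-\gamma-m\delta/\beta$, every $q\in\mathcal P$ with $q(\phi)\ge\beta p(\phi)$ satisfies $d(f(p),f(q))\le2\varepsilon$.*

*Proof.* The map $\mathcal A$ cannot err on a pattern of probability above $\delta$. So if $p(\phi)>\delta/\beta$, then $\mathcal A(\phi)$ is within $\varepsilon$ of both $f(p)$ and $f(q)$. By typicality, the other patterns have total probability at most $\gamma+m\delta/\beta$. □

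The CML estimator maximizes $q(\phi)$ over $\mathcal P$, so it qualifies with $\beta=1$.

### 2.2. PML Estimator

From now on, $n\ge3$ and $\varphi$ maps an i.i.d. sample $X^n$ to its profile.

**Theorem 2.** *Let $p$ be any discrete distribution, $X^n\sim p$, and $\phi:=\varphi(X^n)$. With probability at least $1-\exp(-n^{3/4})$, every discrete distribution $q$ with $q(\phi)\ge\exp(-n^{3/4})\,p(\phi)$ satisfies*

$$R_{\frac{w}{n\log n}}(q,p)=\mathcal O\left(\frac1{\sqrt w}\right)\qquad\text{for all }w\in[1,\log^2n].$$

A PML distribution over any class containing $p$ has $q(\phi)\ge p(\phi)$. Hence Theorem 2 contains Theorem 4 of Hao & Orlitsky (2021). It rests on the following deterministic bound.

**Theorem 3.** *For discrete distributions $p$ and $q$, let $\Delta:=\max_{0\le j<n}|M_j(p)-M_j(q)|$. For all $w\in[1,\log^2n]$,*

$$R_{\frac{w}{n\log n}}(p,q)=\mathcal O\left(\frac1{\sqrt w}+\Delta\, n^{1/20}\log n\right).$$

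Section 4 proves Theorem 3, and Section 5 deduces Theorem 2.

## 3. Preliminaries

**General notation** We use $\wedge$ for minimum and $\vee$ for maximum, and $a\lesssim b$ means $a=\mathcal O(b)$. All implied constants in the paper are absolute. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Chebyshev polynomials** These satisfy $T_i(\cos\theta)=\cos i\theta$. From $T_0=1$, $T_1=u$, and $T_{i+1}=2uT_i-T_{i-1}$, induction gives $\|T_i\|\le3^i$.

**Sorted coupling** Let $F_p(t):=\Pr_{X\sim p}(p(X)\le t)$. We use the standard bound

$$R_\tau(p,q)\le\int_\tau^1|F_p(t)-F_q(t)|\,\frac{dt}t.\tag{1}$$

To verify it, lay out each distribution's symbols as consecutive subintervals of $[0,1)$ in non-increasing order of probability, and select $X$ and $Y$ with the same uniform point. The events $\{p(X)>t\}$ and $\{q(Y)>t\}$ are then nested, so exactly one occurs with probability $|F_p(t)-F_q(t)|$. Now take expectations in

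$$\left|\log\frac{p(X)\vee\tau}{q(Y)\vee\tau}\right|=\int_\tau^1\left|\mathbb 1_{p(X)>t}-\mathbb 1_{q(Y)>t}\right|\frac{dt}t.$$

**McDiarmid's inequality** (McDiarmid, 1989) Let $G$ be a function of $n$ independent variables that changes by at most $c$ when any one of them changes. Then $\Pr(|G-\mathbb EG|>\varepsilon)\le2\exp(-2\varepsilon^2/(nc^2))$.

## 4. From Missing Masses to Multisets

### 4.1. Smoothed Steps

We begin with Jackson's classical construction.

**Lemma 1.** *For any integer $L\ge1$ and $\alpha\in[0,\pi]$, there is a polynomial $P$ of degree less than $2L$ with $\|P\|\le9^L$ and*

$$|P(\cos\theta)-\mathbb 1_{\theta\le\alpha}|\lesssim(1+L|\theta-\alpha|)^{-3}\qquad\text{for all }\theta\in[0,\pi].$$

*Proof.* Let $W\in[-\pi,\pi]$ have density proportional to

$$J(z):=\Big|\sum_{\ell=0}^{L-1}e^{\mathrm i\ell z}\Big|^4=\left(\frac{\sin(Lz/2)}{\sin(z/2)}\right)^4.$$

We have $J(z)\ge(2L/\pi)^4$ for $|z|\le\pi/L$, so $\int J\gtrsim L^3$. Also $J(z)\le(\pi/z)^4$ on $[-\pi,\pi]$. Hence $\Pr(|W|\ge r)\lesssim(1+Lr)^{-3}$ for all $r\ge0$.

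Set $S(\theta):=\Pr(\cos(\theta+W)\ge\cos\alpha)$. The map $z\mapsto\arccos(\cos z)$ is 1-Lipschitz and fixes $[0,\pi]$, so for $\theta\in[0,\pi]$,

$$|S(\theta)-\mathbb 1_{\theta\le\alpha}|\le\Pr(|W|\ge|\theta-\alpha|).$$

Since $S$ is the periodic convolution of an even function with $J$, it is an even trigonometric polynomial of degree less than $2L$. Write $S(\theta)=\sum_{i<2L}c_i\cos i\theta$, where $|c_i|\le2$ because $0\le S\le1$. Then $P:=\sum_ic_iT_i$ satisfies $P(\cos\theta)=S(\theta)$ and $\|P\|\le2\sum_{i<2L}3^i\le9^L$. □

### 4.2. Thresholds at Every Scale

For a threshold $t\in(0,1]$, define

$$\lambda_t:=\sqrt{nt\log n}\wedge\log n,\qquad e_t(y):=\Big(1+\lambda_t\big(|y/t-1|\wedge1\big)\Big)^{-3}.$$

The next lemma shows that missing masses resolve $t$ to relative precision $1/\lambda_t$.

**Lemma 2.** *For any $t\in(0,1]$, there is a polynomial $Q_t$ of degree less than $n$ with $\|Q_t\|\le9n^{1/20}$ and*

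$$|Q_t(1-y)-\mathbb 1_{y\le t}|\lesssim e_t(y)\qquad\text{for all }y\in[0,1].$$

*Proof.* Set

$$L:=\left\lceil\frac{\log_9n}{20}\right\rceil,\qquad k:=\left\lfloor\frac n{2L}\right\rfloor\wedge\left\lceil\frac1{4t}\right\rceil,\qquad\theta(y):=\arccos\big((1-y)^k\big).$$

Since $2L\le n$, we have $k\ge1$, and $\theta$ is strictly increasing. Take $P$ from Lemma 1 with $\alpha=\theta(t)$, and let $Q_t(u):=P(u^k)$. Its degree is less than $2Lk\le n$, and $\|Q_t\|\le9^L\le9n^{1/20}$. Moreover,

$$|Q_t(1-y)-\mathbb 1_{y\le t}|\lesssim(1+L|\theta(y)-\theta(t)|)^{-3}.$$

For $0<s<2t\wedge1$, Bernoulli's inequality gives $(1-s)^{k-1}\ge1-(k-1)s\ge1/2$ and $1-(1-s)^{2k}\le4kt$. Therefore

$$\theta'(s)=\frac{k(1-s)^{k-1}}{\sqrt{1-(1-s)^{2k}}}\ge\frac{\sqrt{kt}}{4t}.$$

Integrating between $t$ and $y\wedge2t$, and using monotonicity beyond $2t$,

$$|\theta(y)-\theta(t)|\ge\tfrac14\sqrt{kt}\,\big(|y/t-1|\wedge1\big).$$

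Finally, $kt\ge\frac{nt}{4L}\wedge\frac14$, so $L\sqrt{kt}\ge\frac12(\sqrt{ntL}\wedge L)\gtrsim\lambda_t$. □

### 4.3. Proof of Theorem 3

Let $\tau:=w/(n\log n)$. Then $\log(1/\tau)\le2\log n$, and $\lambda_t\ge\sqrt w$ for all $t\ge\tau$.

For $X\sim p$ and $Y\sim q$, the means of $Q_t(1-p(X))$ and $Q_t(1-q(Y))$ differ by at most $\|Q_t\|\Delta$. By Lemma 2,

$$|F_p(t)-F_q(t)|\lesssim\Delta\,n^{1/20}+\mathbb E\,e_t(p(X))+\mathbb E\,e_t(q(Y)).$$

Substitute this into (1). The first term contributes $\mathcal O(\Delta\,n^{1/20}\log n)$. For the other two, it suffices to show that

$$\int_\tau^1e_t(y)\,\frac{dt}t\lesssim\frac1{\sqrt w}\qquad\text{for every }y\in(0,1].$$

By the substitution $v=y/t$, the thresholds with $|y/t-1|\le1/2$ contribute at most

$$\int_{1/2}^{3/2}\big(1+\sqrt w\,|v-1|\big)^{-3}\,\frac{dv}v\le\frac2{\sqrt w}.$$

The remaining thresholds have $e_t(y)\le8\lambda_t^{-3}$, and so contribute at most

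$$8\int_\tau^1\left(\frac1{(nt\log n)^{3/2}}+\frac1{\log^3n}\right)\frac{dt}t\lesssim\frac1{w^{3/2}}+\frac1{\log^2n}\lesssim\frac1{\sqrt w}.\qquad\square$$

## 5. Probability Multisets

We apply Theorem 1 to i.i.d. samples from arbitrary discrete distributions, with $f:=(M_0,\dots,M_{n-1})$ and $d$ the $\ell_\infty$-distance.

### 5.1. Compressor

**Typicality** A profile is specified by the number of symbols with each multiplicity up to $\sqrt n$, together with a list of the at most $\sqrt n$ larger multiplicities. There are thus at most $(n+1)^{2\sqrt n}$ profiles, and we may take $\gamma=0$.

**Learnability** For $I\subseteq\{1,\dots,n\}$, let $\varphi_1(X_I)$ count the symbols that appear exactly once in $(X_i)_{i\in I}$. For $0\le j<n$, define

$$\hat M_j:=\binom n{j+1}^{-1}\sum_{|I|=j+1}\frac{\varphi_1(X_I)}{j+1}.$$

Reordering the sample or renaming its symbols leaves $\hat M_j$ unchanged, so it is a function of the profile. Each of the $j+1$ observations in $X_I$ differs from all the others with probability $M_j(p)$, so $\mathbb E\hat M_j=M_j(p)$.

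Changing one observation affects only a $(j+1)/n$ fraction of the sets $I$, and it changes each affected count by at most 2. Hence $\hat M_j$ changes by at most $2/n$, for every $j$. By McDiarmid's inequality and the union bound,

$$\Pr\Big(\max_{0\le j<n}|\hat M_j-M_j(p)|>\varepsilon\Big)\le2n\exp(-n\varepsilon^2/2)=:\delta.$$

### 5.2. Proof of Theorem 2

Take $\varepsilon:=n^{-1/10}$ and $\beta:=\exp(-n^{3/4})$. For $n$ at least some absolute constant $n_0$, the failure probability in Theorem 1 is at most

$$(n+1)^{2\sqrt n}\cdot2n\exp\big(n^{3/4}-n^{4/5}/2\big)\le\exp(-n^{3/4}).$$

Outside the failure event, every $q$ with $q(\phi)\ge\beta p(\phi)$ has $\Delta\le2n^{-1/10}$. Theorem 3 then gives, simultaneously for all $w\in[1,\log^2n]$,

$$R_{\frac w{n\log n}}(q,p)\lesssim\frac1{\sqrt w}+\frac{\log n}{n^{1/20}}\lesssim\frac1{\sqrt w},$$

since $n^{-1/20}\log^2n$ is bounded. For $n<n_0$, the distance never exceeds $2\log n\le2(\log n_0)^2/\sqrt w$, so the claim holds after enlarging the constant. □

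## Conclusion

The earth-mover guarantee for PML follows from two facts. PML nearly preserves the first $n$ expected missing masses, and those values stably determine the probability multiset down to scale $1/(n\log n)$. The second fact is deterministic, so the guarantee extends to any estimator that fits these missing masses to within $\mathcal O(n^{-1/10})$.
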